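# Sharp Concentration for General Functions of Heavy-Tailed Random Variables: Sums Are Asymptotically the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed versions of the bounded difference inequality combine a Gaussian term with a large-jump term. We prove a general inequality that leads to asymptotically exact forms of both. Suppose that the centered conditional versions of a function $f$ of $n$ independent variables have variance at most $\sigma_0^2$ and right tail at most $s^{-c}$, with $c>2$. We show that the largest possible value of $\mathbb P(f-\mathbb Ef>t)$ is
$$(1+o(1))\big(\bar\Phi(t/(\sigma_0\sqrt n))+nt^{-c}\big)\qquad\text{as }n\to\infty,\ t/\sqrt n\to\infty,$$
where $\bar\Phi$ is the standard normal tail. This is Nagaev's formula for sums. For sub-Weibull tails we obtain the optimal exponent, and the optimal constant in the big-jump domain. We also obtain the optimal constant for tail indices $0<c<2$, where the variance may be infinite.

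## 1. Introduction

Many statistics in learning theory are nonlinear functions of an independent sample. The bounded difference inequality (McDiarmid, 1998) controls their deviations when each observation has a bounded effect. Kontorovich (2014) and Maurer & Pontil (2021) allowed this effect to be sub-Gaussian or sub-exponential.

Li & Liu (2024a), building on Bakhshizadeh et al. (2023), considered conditional versions with a general right tail $e^{-h(s)}$. For large $t$, their main theorem gives
$$\mathbb P(f(X)-\mathbb Ef(X)>t)\le e^{-c_t\eta h(t)}+ne^{-h(t)},\qquad c_t<1,\ \eta\le1.\tag{1}$$
Far in the tail, a sum needs only the second term, and the first can be much larger. For $h(t)=c\log t$, the first term in their Theorem 3.9 exceeds the second by a factor of at least $t^2/n$. They left the case $c\le2$ open.

Other results apply to this problem. Li & Liu (2024b) transfer moment inequalities from sums to general functions. The martingale Fuk–Nagaev inequality of Rio (2017) and the McDiarmid-type bound of Mollenhauer & Fiedler (2025) give quantile bounds with the right Gaussian constant and an additional polynomial term. Lei et al. (2026) treat moments of order $p\in(1,2)$, and Eshima et al. (2026) treat heavy-tailed functions that are bounded above. These results do not determine the worst-case tail probability up to a factor $1+o(1)$. Nor can a general martingale inequality do so, because stopping a random walk doubles its Gaussian tail.

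We determine this worst case. Theorems 3.1 and 3.2 form a framework for a generic tail function. From it we derive sharp bounds for sub-Weibull tails (Theorem 3.3) and for infinite variance (Corollary 3.5). Theorem 3.6 and Corollary 3.7 give the exact answer for polynomial tails under the hypotheses of Li & Liu (2024a).

Section 2 fixes notation, Section 3 states the results, Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ have independent coordinates in $\mathcal X$, and let $f:\mathcal X^n\to\mathbb R$ be measurable. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote integration over the $k$-th coordinate alone. We write $y^\pm=\max(\pm y,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

**Definition 2.1.** For each $k$, fix a measurable function $m_k(x)$ that does not depend on $x_k$. The $k$-th *conditional version* of $f$ is $\Delta_k=f-m_k$. It is *centered* if $m_k=\mathbb E_kf$.

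Except in Corollary 3.5, we assume that some $v\in(0,\infty)$ satisfies
$$\sum_k\mathbb E_k\Delta_k^2\le v\quad\text{for all }x.$$
The Efron–Stein inequality, applied to truncations of $f$, gives $\operatorname{Var}f(X)\le v$. We put
$$F=f(X)-\mathbb Ef(X),\qquad \omega=\max_k\sup_x\mathbb E_k|\Delta_k|.$$

**Definition 2.2.** Let $N:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with limit $0$ at infinity. It *captures the right tails* if
$$\sum_k\mathbb P_k(\Delta_k>s)\le N(s)\quad\text{for all }x\text{ and all }s>0.$$
For $\tau>0$, let $\nu_\tau$ be the measure on $(\tau,\infty)$ with $\nu_\tau(s,\infty)=N(s\vee\tau)$.

Throughout, $N$ captures the right tails. The finite-variance setting of Li & Liu (2024a) is the special case of centered versions with $v=n\sigma_0^2$ and $N=ne^{-h}$. As in Maurer & Pontil (2021), our supremum over $x$ is taken after summing over $k$.

## 3. Results

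We first state the framework, then specialize it, and finally identify the exact Gaussian constant.

### 3.1. Main Results

For $\tau,\beta>0$, define
$$\Lambda(\tau,\beta)=\sup_x\sum_k\mathbb E_k\big[\Delta_k^2e^{2\beta\Delta_k^+}\mathbb I(\Delta_k\le\tau)\big]\le ve^{2\beta\tau}.$$
Given also $\sigma>0$, define
$$R(y)=\int_0^\beta e^{\lambda y-\lambda^2\sigma^2/2}\,d\lambda,\qquad Q(y)=\max_{0\le\lambda\le\beta}\big(\lambda y-\lambda^2\sigma^2/2\big).$$

**Theorem 3.1.** *Let $t,\tau,\beta,d>0$, and put $\delta=\omega\max(\beta,1/d)$ and $\kappa=v/(td)$. Suppose that $\delta+\kappa<1$ and $(1-\delta)\sigma^2\ge\max(v,\Lambda(\tau,\beta))$. Then*
$$\mathbb P(F>t+2d)\le\frac1{1-\delta-\kappa}\left(\frac1{tR(t)}+\Big(1+\frac\omega t\Big)J+\frac{\sqrt v}{2t}N(t)\right),$$
*where*
$$\chi(y)=\frac{R(y\wedge t)}{R(t)},\qquad J=\int\mathbb E\chi(F+s)\,\nu_\tau(ds)\le N(\tau).$$

Three comments explain the statement.

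(1) The first term is at most $1/(e^{Q(t)}-1)$, essentially the Chernoff bound. If $\beta\ge2t/\sigma^2$ and $t/\sigma\to\infty$, it is asymptotic to the smaller quantity $\bar\Phi(t/\sigma)$.

(2) The function $\chi$ is a smoothed indicator of $[t,\infty)$. Thus $J$ charges a jump only when it carries $F$ close to $t$. This lets us truncate far below $t$ and still pay only about $N(t)$.

(3) The gains concern heavy tails. We claim no improvement for sub-exponential tails, and we do not claim that the bound is below (1) for every finite choice of parameters.

The next result removes $F$ from the right side. It uses the ratio
$$\rho(\tau)=\sup_{r\ge0}\frac{(\nu_\tau*\nu_\tau)(r,\infty)}{\nu_\tau(r,\infty)},$$
which compares two jumps with one, in the spirit of Denisov et al. (2008).

**Theorem 3.2.** *There is an absolute constant $C\ge1$ with the following property. Suppose that $\beta\max(\tau,2\omega)\le1$ and $(1-\beta\omega)\sigma^2\ge\max(v,\Lambda(\tau,\beta))$. If $z\ge1$ and $Cz^3\rho(\tau)\le1$, then for all $y\le z\sigma$,*
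$$\mathbb P(F>y)\le Ce^{-Q(y)}+Cz^3\int e^{-Q(y-s)}\,\nu_\tau(ds).$$

### 3.2. Heavy-tailed Distributions

We begin with sub-Weibull tails.

**Theorem 3.3.** *Fix $\theta>1$ and $c_\theta,\sigma_0>0$, and let $h(s)=c_\theta s^{1/\theta}$. Suppose that the versions are centered, $v=n\sigma_0^2$ and $N=ne^{-h}$. As $n\to\infty$, the following hold uniformly in $f$ and in the law of $X$.*

*(1) If $t/\sqrt{n\log n}\to\infty$, then*
$$\mathbb P(F>t)\le e^{-(1-o(1))I},\qquad I=\min_{0\le s\le t}\Big\{\frac{(t-s)^2}{2v}+h(s)\Big\}.$$

*(2) If $t/n^{\theta/(2\theta-2)}\to\infty$, then $\mathbb P(F>t)\le(1+o(1))\,ne^{-h(t)}$.*

*Sums of i.i.d. variables attain both bounds.*

The exponent in Theorem 3.8 of Li & Liu (2024a) is at best what results from replacing $h(s)$ in $I$ by its chord $sh(t)/t$. This is strictly smaller than $I$ when $t^2>vh(t)$. Part (2) removes the first term of (1) altogether.

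For polynomial tails we use the side condition
$$\omega\le t/\log^3(1/N(t)).\tag{2}$$
If the versions are centered and $N(s)=As^{-c}$ with $c>1$, then (2) holds automatically once $N(t)$ is small. Indeed,
$$\omega\le2\int_0^\infty\min(1,N(s))\,ds=\frac{2c}{c-1}\,tN(t)^{1/c}.$$

**Theorem 3.4.** *Let $N(s)=As^{-c}$ with $c>0$, and let $\varepsilon>0$. There are $C,q_0>0$, depending only on $c$ and $\varepsilon$, such that*
$$\mathbb P(F>t)\le C\,\bar\Phi(t/\sqrt v)+(1+\varepsilon)N(t)$$
*whenever $N(t)\le q_0$ and (2) holds.*

Clipping $f$ removes all moment assumptions.

**Corollary 3.5.** *Let $N(s)=As^{-c}$ with $c>0$. In place of a variance bound, assume that $\sum_k\mathbb P_k(\Delta_k<-s)\le BN(s)$ for all $x$ and $s>0$. Let $M$ be a median of $f(X)$, and let $v_t>0$ bound $\sup_x\sum_k\mathbb E_k\min(\Delta_k^2,9t^2)$. For each $\varepsilon>0$ there are $C,q_0>0$, depending only on $c,B,\varepsilon$, such that $N(t)\le q_0$ implies*
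$$\mathbb P\big(f(X)-M>t+\sqrt{v_t}\big)\le C\,\bar\Phi(t/\sqrt{v_t})+(1+\varepsilon)N(t).$$
*In particular, for fixed $B$ and $0<c<2$,*
$$\mathbb P(f(X)-M>t)\le(1+o(1))N(t)\qquad\text{as }N(t)\to0.$$
*In the last bound the mean may replace $M$ if $1<c<2$.*

The constant $1$ is optimal. To see this, take the maximum of independent Pareto variables, with $m_k=\max_{j\ne k}x_j$.

### 3.3. Refined Results

When the bounds hold coordinate by coordinate, as in Li & Liu (2024a), the Gaussian term also has constant $1$. The left tails need no further assumption.

**Theorem 3.6.** *Let $c>1$. Suppose that $\mathbb E_k\Delta_k^2\le v_k$ and $\mathbb P_k(\Delta_k>s)\le A_ks^{-c}$ for all $k$, $x$ and $s>0$. Put $v=\sum_kv_k$ and $N(s)=\sum_kA_ks^{-c}$. For each $\varepsilon>0$ there is $q_0=q_0(c,\varepsilon)>0$ such that*
$$\mathbb P(F>t)\le(1+\varepsilon)\big(\bar\Phi(t/\sqrt v)+N(t)\big)$$
*whenever $\bar\Phi(t/\sqrt v)+N(t)\le q_0$ and (2) holds. For centered versions, (2) may be omitted.*

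**Corollary 3.7.** *Fix $c>2$ and $\sigma_0>0$. Let $W_n(t)$ be the supremum of $\mathbb P(F>t)$ over all $X$ and $f$ whose centered versions have variance at most $\sigma_0^2$ and right tail at most $s^{-c}$. If $n\to\infty$ and $t/\sqrt n\to\infty$, then*
$$W_n(t)=(1+o(1))\Big(\bar\Phi\Big(\frac t{\sigma_0\sqrt n}\Big)+\frac n{t^c}\Big).$$

We close the section with two remarks.

(1) The formula fails for bounded $t/\sqrt n$. Let $S_n$ be a sum of random signs and $f=\min(S_n,a\sqrt n)$ with $a>0$. The limit law of $F/\sqrt n$ has an atom of mass $\bar\Phi(a)$ strictly to the right of $a$.

(2) Several ingredients of the proofs are known. Bobkov et al. (2001) used a covariance identity to recover the factor $1/t$ in Gaussian concentration; see also the Stein-equation approach of Viens (2009). Houdré & Marchal (2004) and Breton et al. (2007) combined covariance representations with truncation for stable vectors and Poisson functionals. Averaging martingale decompositions over all orderings appears in Chatterjee (2008) and Eshima et al. (2026). What we add is to clip $f$ at the target level and evaluate the covariance identity there, so that each large jump has weight one. A separate estimate for negative jumps then gives Theorem 3.6.

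## 4. Applications

We revisit the three applications in Li & Liu (2024a). Let the $X_i$ be i.i.d. In each case we specify a function $H\ge0$ and assume that
$$\mathbb EH(X_1)^2\le\sigma_0^2,\qquad \mathbb P(H(X_1)>s)\le As^{-c}\quad(s>0),$$
for a fixed $c>2$. Put $\Pi=\bar\Phi(t/(\sigma_0\sqrt n))+nAt^{-c}$.

**Theorem 4.1.** *As $\Pi\to0$, each of the following events has probability at most $(1+o(1))\Pi$.*

*(i) **Vector valued concentration.** In a separable normed space, with $H(x)=\|x\|$, the event*
$$\Big\|\sum_iX_i\Big\|>\mathbb E\Big\|\sum_iX_i\Big\|+t.$$

*(ii) **Rademacher complexity.** For a countable class $\mathcal G$ of integrable functions, with $H(x)=\sup_{g\in\mathcal G}|g(x)-\mathbb Eg(X_1)|$, the event*
$$\sup_{g\in\mathcal G}\frac1n\sum_i\big(g(X_i)-\mathbb Eg(X_1)\big)>2\mathcal R(\mathcal G)+\frac tn.$$
*Here $\mathcal R(\mathcal G)=\mathbb E\sup_g\frac1n\sum_i\epsilon_ig(X_i)$, with independent random signs $\epsilon_i$.*

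*(iii) **Algorithmic stability.** For $f$ that is $L$-Lipschitz in the metric $\sum_i\operatorname{dist}(x_i,y_i)$, with $H(x)=L\operatorname{dist}(x,x_*)$ for a fixed point $x_*$, the event $F>t$.*

## 5. Conclusion

In the heavy-tailed regimes above, no function deviates from its mean asymptotically more often than the worst sum satisfying the same conditional bounds. We have not optimized the rates in the $o(1)$ terms. The exact worst case for bounded $t/\sqrt v$ is a different extremal problem and is not treated here.

## References

Bakhshizadeh, M., Maleki, A., and de la Peña, V. H. Sharp concentration results for heavy-tailed distributions. *Information and Inference*, 12, 2023.

Bobkov, S. G., Götze, F., and Houdré, C. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

Breton, J.-C., Houdré, C., and Privault, N. Dimension free and infinite variance tail estimates on Poisson space. *Acta Appl. Math.*, 95, 2007.

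Chatterjee, S. A new method of normal approximation. *Ann. Probab.*, 36, 2008.

Denisov, D., Dieker, A. B., and Shneer, V. Large deviations for random walks under subexponentiality: the big-jump domain. *Ann. Probab.*, 36, 2008.

Eshima, H., Esposito, A. R., and Paudice, A. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103, 2026.

Houdré, C. and Marchal, P. On the concentration of measure phenomenon for stable and related random vectors. *Ann. Probab.*, 32, 2004.

Kontorovich, A. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

Lei et al., 2026. Theorem 2.6, as reported in Section 2 of Eshima et al. (2026).

Li, S. and Liu, Y. Concentration inequalities for general functions of heavy-tailed random variables. *ICML*, 2024a.

Li, S. and Liu, Y. Concentration and moment inequalities for general functions of independent random variables with heavy tails. *JMLR*, 25(268), 2024b.

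Maurer, A. and Pontil, M. Concentration inequalities under sub-Gaussian and sub-exponential conditions. *NeurIPS*, 2021.

McDiarmid, C. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

Mollenhauer, M. and Fiedler, C. Fuk–Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions of heavy-tailed martingales. arXiv:2512.10012, 2025.

Nagaev, S. V. Large deviations of sums of independent random variables. *Ann. Probab.*, 7, 1979.

Rio, E. About the constants in the Fuk–Nagaev inequalities. *Electron. Commun. Probab.*, 22, 2017.

Viens, F. G. Stein's lemma, Malliavin calculus, and tail bounds, with application to polymer fluctuation exponent. arXiv:0901.0383, 2009.

## A. Proofs of Section 3

### A.1. Basic tools

Subtracting a constant from $f$ and every $m_k$, we assume $\mathbb Ef(X)=0$. Thus $F=m_k+\Delta_k$. For a level $t>0$, put
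$$g=F\wedge t,\qquad g_k=g-\mathbb E_kg.$$
Note that $\mathbb Eg\le0$.

**Lemma A.1.** *We have $\mathbb E_kg_k^2\le\mathbb E_k\Delta_k^2$, $\ \mathbb E_k|g_k|\le2\omega$ and $g_k\le\Delta_k^++\omega$. Moreover,*
$$\sum_k\mathbb E(g_k-t-\omega)^+\le\tfrac12\sqrt v\,N(t).$$

*Proof.* The variable $g-(m_k\wedge t)$ lies in $[-\Delta_k^-,\Delta_k^+]$, and centering it under $\mathbb E_k$ gives $g_k$. This proves the first three claims. Also $g_k\le t+\mathbb E_kF^-$, so
$$(g_k-t-\omega)^+\le\mathbb I(\Delta_k>t)\,\mathbb E_kF^-.$$
The sum of the expectations is at most $\mathbb E[F^-\sum_k\mathbb P_k(\Delta_k>t)]\le N(t)\,\mathbb EF^-$. Finally, $\mathbb EF^-=\frac12\mathbb E|F|\le\frac12\sqrt v$. ∎

The next lemma is the core of the paper. It is normalized to $\sigma=1$.

**Lemma A.2.** *Let $t,\tau,\beta,d>0$ and $\delta=\omega\max(\beta,1/d)$, and assume $\max(v,\Lambda(\tau,\beta))\le1-\delta$. For $0\le a<\beta$, let*
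$$R(y)=\int_a^\beta e^{\lambda y-\lambda^2/2}\,d\lambda,$$
*and define $\chi$ and $J$ from this $R$ as in Theorem 3.1. Suppose that $g-\mathbb Eg=\sum_kY_k+Z$, with square-integrable terms, and that for some $\kappa\ge0$:*

*(i) $\mathbb E_kY_k=0$ and $\sum_k\mathbb E_kY_k^2\le v$;*

*(ii) $\mathbb E(Y_k-t-\omega)^+\le\mathbb E(g_k-t-\omega)^+$;*

*(iii) $\sum_k\mathbb E_k[Y_k^-\mathbb I(\Delta_k<-d)]\le\kappa t$.*

*Then*
$$(1-\delta-\kappa)\,\mathbb P(F>t+2d)\le\frac{\mathbb E[e^{ag-a^2/2}+R(g)Z^+]}{tR(t)}+\Big(1+\frac\omega t\Big)J+\frac{\sqrt v}{2t}N(t).$$

*Proof.* Both $\log R$ and $\log R'$ are increasing and $\beta$-Lipschitz. Direct integration gives
$$R'(y)-yR(y)=e^{ay-a^2/2}-e^{\beta y-\beta^2/2}\le e^{ay-a^2/2}.\tag{3}$$
Put $G(y)=R(y\wedge t)$ and $\mathcal A=\{F>t+2d\}$. Since $\mathbb Eg\le0$ and $\mathbb E_kY_k=0$,
$$\mathbb E[gR(g)]\le\sum_k\mathbb E\big[(G(F)-G(m_k))Y_k\big]+\mathbb E[R(g)Z^+].\tag{4}$$
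To pass from $m_k$ to $F$ we use the weights
$$w_k=e^{-\beta\Delta_k^-}\mathbb I(\Delta_k\le d).$$
They satisfy $w_k\ge1-\max(\beta,1/d)|\Delta_k|$, so $\mathbb E_kw_k\ge1-\delta$.

*Jumps at most $\tau$.* Let $\ell_k$ be the positive part of $\mathbb E_k[(G(F)-G(m_k))Y_k\mathbb I(\Delta_k\le\tau)]$. We have
$$|G(F)-G(m_k)|\le R'(m_k\wedge t)\,e^{\beta\Delta_k^+}|\Delta_k|.$$
By Cauchy–Schwarz, $\ell_k\le\alpha_kR'(m_k\wedge t)$, where
$$\alpha_k^2=\mathbb E_k\big[\Delta_k^2e^{2\beta\Delta_k^+}\mathbb I(\Delta_k\le\tau)\big]\,\mathbb E_kY_k^2,\qquad\sum_k\alpha_k\le\sqrt{v\Lambda}\le1-\delta.$$
Since $R'(m_k\wedge t)w_k\le R'(g)$, we obtain $\sum_k\ell_kw_k\le(1-\delta)R'(g)$.

On $\mathcal A$ we use a different bound. There, $w_k\ne0$ forces $m_k>t+d$. For such $m_k$, the difference $G(m_k+s)-G(m_k)$ vanishes when $s\ge-d$ and lies in $[-R(t),0]$ otherwise. Hence $\ell_k\le R(t)\,\mathbb E_k[Y_k^-\mathbb I(\Delta_k<-d)]$. By (iii), $\sum_k\ell_kw_k\le\kappa tR(t)$ on $\mathcal A$.

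As $\ell_k$ does not depend on $x_k$, we have $(1-\delta)\mathbb E\ell_k\le\mathbb E[\ell_kw_k]$. Therefore
$$\sum_k\mathbb E\ell_k\le\mathbb E[R'(g);\mathcal A^c]+\frac{\kappa tR(t)}{1-\delta}\,\mathbb P(\mathcal A).\tag{5}$$

*Jumps above $\tau$.* Here $0\le G(F)-G(m_k)\le G(F)\le R(t)$. Write $Y_k\le t+\omega+(Y_k-t-\omega)^+$. By (ii) and Lemma A.1, these jumps contribute to (4) at most
$$(t+\omega)\sum_k\mathbb E[G(F)\mathbb I(\Delta_k>\tau)]+\tfrac12\sqrt v\,R(t)N(t).\tag{6}$$
Let $\mu_k$ be the law of $\Delta_k$ under $\mathbb P_k$, restricted to $(\tau,\infty)$. It does not depend on $x_k$, and $w_kG(m_k+s)\le G(F+s)$. Thus
$$(1-\delta)\sum_k\mathbb E\int G(m_k+s)\,\mu_k(ds)\le\mathbb E\int G(F+s)\sum_k\mu_k(ds)\le R(t)J.\tag{7}$$
The last step holds because $G$ is nonnegative and nondecreasing, and the tails of $\nu_\tau$ dominate those of $\sum_k\mu_k$. The sum on the left of (7) is the sum in (6).

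The left side of (4) equals $\mathbb E[gR(g);\mathcal A^c]+tR(t)\mathbb P(\mathcal A)$. Insert (5)–(7), apply (3) on $\mathcal A^c$, and multiply by $(1-\delta)/(tR(t))$. ∎

**Lemma A.3.** *For $R,Q,\chi$ as in Section 3.1, $1+tR(t)\ge e^{Q(t)}$. If $Q(t)\ge1$, then*
$$\frac1{tR(t)}\le2e^{-Q(t)},\qquad\chi(y)\le\frac{6t}\sigma e^{Q(y\wedge t)-Q(t)}.$$

*Proof.* Let $\lambda_y$ attain $Q(y)$. Then
$$tR(t)\ge\int_0^{\lambda_t}(t-\lambda\sigma^2)e^{\lambda t-\lambda^2\sigma^2/2}\,d\lambda=e^{Q(t)}-1.$$
On $[0,\beta]$ we have $\lambda y-\lambda^2\sigma^2/2\le Q(y)-\sigma^2(\lambda-\lambda_y)^2/2$. Hence $\sigma R(y)\le\sqrt{2\pi}\,e^{Q(y)}$, and the claims follow. ∎

### A.2. Proof of Theorem 3.1

Rescale so that $\sigma=1$. For $r\in[0,1]$, consider the averaging operator $U_r=\prod_j(r\,\mathrm{Id}+(1-r)\mathbb E_j)$, and let $U_r^{(k)}$ omit the $k$-th factor. Put
$$Y_k=\int_0^1U_r^{(k)}g_k\,dr.$$
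Since $\frac d{dr}U_rg=\sum_kU_r^{(k)}g_k$, we have $\sum_kY_k=g-\mathbb Eg$. Clearly $\mathbb E_kY_k=0$.

The operators $U_r^{(k)}$ and $U_r$ agree on functions that do not depend on $x_k$. Jensen's inequality and Lemma A.1 therefore give
$$\sum_k\mathbb E_kY_k^2\le\int_0^1U_r\Big(\sum_k\mathbb E_kg_k^2\Big)dr\le v.$$
Jensen's inequality also gives (ii). Since $\sum_k\mathbb P_k(\Delta_k<-d)\le v/d^2$, Cauchy–Schwarz gives (iii) with $\kappa t=v/d$. Apply Lemma A.2 with $a=0$ and $Z=0$. ∎

### A.3. Proof of Theorem 3.2

Rescale so that $\sigma=1$. Write $T(y)=\mathbb P(F>y)$, $\Theta=e^{-Q}$ and $\Theta_1(y)=\int\Theta(y-s)\,\nu_\tau(ds)$. Monotonicity of $\Theta$ and convexity of $Q$ give, respectively,
$$\int\Theta_1(y-s)\,\nu_\tau(ds)\le\rho(\tau)\Theta_1(y),\qquad e^{Q(w)}\Theta_1(w)\le e^{Q(y)}\Theta_1(y)\quad(w\le y).\tag{8}$$
Let $K$ be an absolute constant, chosen below, and assume $Kz^3\rho(\tau)\le1$. Define
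$$\Gamma=\sup_{y\le z}\frac{T(y)}{\Theta(y)+Kz^3\Theta_1(y)}<\infty.$$
By (8), $\int T(w-s)\,\nu_\tau(ds)\le2\Gamma\Theta_1(w)$ for $w\le z$.

Consider a level $u$ with $Q(u)\ge1$. Then $u\ge1/\beta\ge\tau$ and $u^2\ge2$. Put $d=\max(4/u,1/\beta)$ and $y=u+2d$. In Theorem 3.1 at level $u$, we have $\delta=\beta\omega\le\frac12$, $\kappa\le\frac14$, $\omega/u\le\frac12$ and $N(u)\le\Theta_1(u)$. Also
$$Q(y)-Q(u)\le2d\min(\beta,y)\le40.$$
If $y\le z$, then Lemma A.3, (8) and $Q(u)\le z^2/2$ give
$$J\le6z\Big(\Theta(u)N(\tau)+\int_0^uQ'(w)e^{Q(w)-Q(u)}\,2\Gamma\Theta_1(w)\,dw\Big)\le6z(1+\Gamma z^2)\Theta_1(u).$$
Theorem 3.1 and (8) now yield an absolute $C_0\ge e^{41}$, independent of $K$, such that
$$T(y)\le C_0\big(\Theta(y)+(1+\Gamma)z^3\Theta_1(y)\big).$$
By continuity, any $y$ not of the form $u+2d$ has $Q(y)\le41$. So the last bound holds for all $y\le z$.

Choose $K=2C_0$. Then $\Gamma\le\max(C_0,(1+\Gamma)/2)$, and hence $\Gamma\le C_0$. The theorem follows with $C=2C_0^2$. ∎

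### A.4. Proof of Theorem 3.3

Choose
$$\tau=\log^{2\theta}t,\qquad\beta=\tau^{-2},\qquad\sigma^2=\frac{ve^{2/\tau}}{1-1/\tau}\sim v,\qquad z=t/\sigma.$$
For large $n$, centering gives $\omega\le2\int_0^\infty\min(1,N)=O(\log^\theta n)$, so $\omega\le\tau$.

Let $\gamma_0=2-2^{1/\theta}>0$. For $s'\ge s$, concavity gives $h(s+s')-h(s')\le(1-\gamma_0)h(s)$. Taking $s'=\max(s,r-s)$, we find
$$(\nu_\tau*\nu_\tau)(r,\infty)\le2\int N(s')\,\nu_\tau(ds)\le\frac{2n}{\gamma_0}e^{-\gamma_0h(\tau)}N(r\vee\tau).$$
Since $h(\tau)=c_\theta\log^2t$ and $n\le t^2$, we have $z^3\rho(\tau)\to0$. Thus Theorem 3.2 applies.

*Part (1).* Let $I_Q=\min_{0\le s\le t}\{Q(t-s)+h(s)\}$. The measure $\nu_\tau$ has density $nh'e^{-h}$, so $\Theta_1(t)\le n(1+h(t))e^{-I_Q}$. Consequently $T(t)\le t^{O(1)}e^{-I_Q}$.

If $t\le\beta\sigma^2$, then $I_Q\ge(v/\sigma^2)I$. Otherwise, for each fixed $\epsilon\in(0,1)$, we have $Q(\epsilon t)\ge\epsilon^2\beta t/2\gg h(t)$, so that $I_Q\ge(1-\epsilon)h(t)\ge(1-\epsilon)I$. The prefactor is absorbed because $I\ge\min(t^2/(8v),h(t/2))\gg\log t$.

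*Part (2).* Put $\gamma=h(t)/t$, $d=\sigma+1/\beta$ and $u=t-2d$. The hypothesis gives $\gamma d\to0$. Choosing $\lambda=1/d$ shows that $Q(y)\ge y/d-\frac12$, so $Q(u)\gg h(t)$. Theorem 3.1 at level $u$ has $\delta,\kappa\to0$, and $N(u)\sim N(t)$. Hence
$$T(t)\le(1+o(1))J+o(N(t)).$$

Take nonnegative variables $\zeta$ and $F_0$, independent of each other and of $X$, with
$$\mathbb P(\zeta>w)=\chi(u-w),\qquad\mathbb P(F_0>w)=\min(1,C\Theta(w)).$$
Then $J=\int\mathbb E\,T(u-\zeta-s)\,\nu_\tau(ds)$. Theorem 3.2, (8), and the bound $h(y)\ge\gamma y$ on $[0,t]$ give
$$J\le(1+Cz^3\rho(\tau))\,\mathbb EN\big(\tau\vee(u-F_0-\zeta)\big)\le(1+o(1))N(t)\,e^{2\gamma d}\,\mathbb Ee^{\gamma F_0}\,\mathbb Ee^{\gamma(\zeta\wedge u)}.$$
Since $\mathbb P(F_0>w)\le2Ce^{-w/d}$, we have $\mathbb Ee^{\gamma F_0}\to1$. Log-convexity of $R$ gives $\mathbb P(\zeta>w)\le\chi(0)^{w/u}$ on $[0,u]$. By Lemma A.3,
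$$\log(1/\chi(0))\ge Q(u)-\log(6z)\gg\gamma u.$$
Thus $\mathbb Ee^{\gamma(\zeta\wedge u)}\to1$ as well, which proves (2).

*Sharpness.* Let $\mathbb P(X_1>s)=e^{-h(s\vee s_0)}$ for $s>0$, with the remaining mass at $0$ and at one negative point. For large $s_0$, the position and mass of that point can be chosen to give mean $0$ and variance $\sigma_0^2$. Let $S_n$ be the sum of $n$ independent copies.

For (2), the Bonferroni and Chebyshev inequalities give
$$\mathbb P(S_n>t)\ge(1-K^{-2})N(t+K\sqrt v)-N(t)^2,$$
and $N(t+K\sqrt v)\sim N(t)$ for each fixed $K$.

For (1), use $\mathbb P(S_n>t)\ge\mathbb P(X_1>s)\,\mathbb P(S_{n-1}\ge t-s)$. If $t\gg n^{\theta/(2\theta-1)}$, then $I\sim h(t)$, and we take $s=t$. If $t=o(n)$, we take the minimizer $s$ and use the classical bound
$$\log\mathbb P(S_{n-1}\ge w)\ge-(1+o(1))\frac{w^2}{2v},\qquad\sqrt n\ll w\ll n,$$
with $w=\max(t-s,\sqrt{n\log n})$. This bound follows from the central limit theorem applied to blocks. The two ranges of $t$ overlap. ∎

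### A.5. Proof of Theorem 3.4

*Normalization.* Put $q=N(t)$ and
$$z_0=\min\big(t/\sqrt v,\,2\sqrt{\log(1/q)}\big),\qquad z=\frac{z_0}{1+z_0^{-5/2}}.$$
All limits here and in Section A.7 are as $z_0\to\infty$, and they are uniform for fixed $c$. We have
$$\bar\Phi(z)\sim\bar\Phi(z_0)\le\bar\Phi(t/\sqrt v)+q^2.\tag{9}$$
Rescale $f$ so that $t=z$. For large $z$,
$$v\le1-z^{-5/2},\qquad N(s)=q(z/s)^c,\qquad q\le e^{-z^2/4},\qquad\omega\le64z^{-5}.$$
Choose $\sigma=1$, $\beta=2z$ and $\tau=z^{-4}$. Then $N(\tau)=qz^{5c}$ and $\Lambda\le ve^{4z^{-3}}\le1-z^{-3}$. Moreover, $\delta\le z^{-3}$ for every $d\ge z^{-5/4}$. The variance condition of Theorem 3.1 and Lemma A.2 therefore holds for all such $d$.

*The jump term.* Theorem 3.1 at level $\sqrt z$, with $d=1$ and $J\le N(\tau)$, gives
$$\mathbb P(F>2\sqrt z)=O(e^{-z/2}).$$
Now take a level $u\in[z-1,z]$ and $0\le a\le u-z^{1/8}$. The function in Lemma A.2 is
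$$R(y)=\frac{\Phi(2z-y)-\Phi(a-y)}{\varphi(y)}.$$
Hence $R(u)\sim1/\varphi(u)$ and $\chi(z-2\sqrt z)\le e^{-z}$. It follows that $\mathbb E\chi(F+s)=O(e^{-z/2})$ for $s\le z-4\sqrt z$. Therefore
$$J\le N(z-4\sqrt z)+O(e^{-z/2})N(\tau)=(1+o(1))q.\tag{10}$$

*Conclusion.* Fix $K>1$, and apply Theorem 3.1 with $d=K/z$ at level $u=z-2d$. Then $\kappa\le(1+o(1))/K$ and $1/(uR(u))\sim e^{2K}\bar\Phi(z)$. Thus
$$\mathbb P(F>z)\le\frac{1+o(1)}{1-1/K}\big(e^{2K}\bar\Phi(z)+q\big).$$
Choose $K$ large and use (9). This proves the claim when $z_0\ge z_1$, for some $z_1=z_1(c,\varepsilon)$. If $z_0<z_1$ and $q\le e^{-z_1^2/4}$, then $t/\sqrt v<z_1$, and the claim is trivial for $C\ge1/\bar\Phi(z_1)$. ∎

### A.6. Proof of Corollary 3.5

We may assume $\sqrt{v_t}<t$, since otherwise the first bound is trivial. Clip $f$ and every $m_k$ to $[M-t,M+2t]$, and call the clipped function $\bar f$. Its conditional versions lie between $0$ and $\Delta_k$, and have absolute value at most $3t$. So $N$ still captures the right tails, and $v_t$ is a variance bound.

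With $p=\min(1,1/(2c))$, the clipped versions satisfy
$$\omega\le\int_0^{3t}\big((1+B)N(s)\big)^p\,ds=O(tN(t)^p).$$
Thus (2) holds for small $N(t)$. Since $M$ is a median of $\bar f$, we have $\mathbb E\bar f\le M+\sqrt{v_t}$. Hence $f-M>t+\sqrt{v_t}$ implies $\bar f-\mathbb E\bar f>t$, and Theorem 3.4 gives the first bound.

For $c<2$, take $v_t=(1+B)\int_0^{3t}2sN(s)\,ds=O(t^2N(t))$. The shift is then $o(t)$ and the Gaussian term is $o(N(t))$, which gives the second bound.

Applying this also to $-f$ shows that $\mathbb P(|f-M|>s)=O(N(s))$ for all $s>0$. For $c>1$, integration gives $|\mathbb Ef-M|=O(A^{1/c})=o(t)$. ∎

### A.7. Proof of Theorem 3.6

Keep the normalization and the values of $\sigma,\beta,\tau$ from Section A.5. Put
$$d=z^{-5/4},\quad u=z-2d,\quad a=u-z^{1/8},\quad b=z^{-7/4},\quad\mu=a^2b/9\sim z^{1/4}/9.$$
We apply Lemma A.2 at level $u$, so $g=F\wedge u$. Since $dz\to0$, we now have $1/(uR(u))\sim\bar\Phi(z)$.

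*Step 1: separating negative jumps.* Let $D_k=\mathbb E[g_k\mid X_1,\dots,X_k]$. These are the Doob martingale differences of $g$. By Lemma A.1, $\mathbb E_kD_k^2\le v_k$ and $\mathbb E_kD_k^-=\frac12\mathbb E_k|D_k|\le\omega$. Define
$$e_k=\mathbb E_k(D_k+b)^-\in[0,\omega],\qquad Y_k=\max(D_k,-b)-e_k,\qquad Z_k=e_k-(D_k+b)^-.$$
Then $D_k=Y_k+Z_k$. Put $Z=\sum_kZ_k$.

Given the past, $Y_k$ and $Z_k$ are centered $1$-Lipschitz functions of $D_k$, so their conditional variances are at most $v_k$. This gives (i). Condition (ii) follows from $Y_k\le D_k^+$ and Jensen's inequality. Since $Y_k^-\le2b$, condition (iii) holds with
$$\kappa=\frac{2b}{d^2u}=O(z^{-1/4}).$$

For $s\ge3\omega$, Markov's and Jensen's inequalities, together with $g_k\le\Delta_k^++\omega$, give
$$\mathbb P_k(D_k>s)\le\frac3s\mathbb E_k\Big(D_k-\frac{2s}3\Big)^+\le\frac3s\sup_x\mathbb E_k\Big(\Delta_k-\frac s3\Big)^+\le\frac{A_k(s/3)^{-c}}{c-1}=:p_k(s).\tag{11}$$

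*Step 2: a joint exponential bound.* Let $\mathcal E=\{\max_kD_k\le z/8\}$. We claim that, uniformly in $\lambda\in[a,u]$ and $\eta\in\{0,\mu\}$,
$$\mathbb E\big[e^{\lambda g-\lambda^2/2+\eta Z};\mathcal E\big]\le1+o(1).\tag{12}$$

Put $\psi(y)=e^y-1-y$ and $\xi_k=\lambda D_k-\eta(D_k+b)^-$. Then $\lambda D_k+\eta Z_k=\xi_k-\mathbb E_k\xi_k$. We use the inequality
$$\psi(-w)\le\frac{w^2}{2(1+w/3)},\qquad w\ge0.$$
It holds because $6-4w+w^2-(6+2w)e^{-w}$ is convex and has a double zero at $0$.

If $D_k<-b$, then $-(\lambda+\mu)|D_k|\le\xi_k\le0$. Since $(1+\mu/\lambda)^2\le1+3\mu/\lambda\le1+\lambda b/3$, it follows that
$$\psi(\xi_k)\le\frac{(\lambda+\mu)^2D_k^2}{2(1+\lambda b/3)}\le\frac{\lambda^2D_k^2}2.$$
If $D_k\ge-b$, then $\xi_k=\lambda D_k$. So in all cases
$$\psi(\xi_k)\mathbb I(D_k\le z/8)\le\frac{\lambda^2}2e^{3z\tau}D_k^2+e^{z^2/8}\mathbb I(D_k>3\tau).$$

Because $\xi_k>0$ when $D_k>z/8$, we have
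$$e^{\xi_k}\mathbb I(D_k\le z/8)\le1+\xi_k+\psi(\xi_k)\mathbb I(D_k\le z/8).$$
Taking $\mathbb E_k$ and using $1+y\le e^y$ gives
$$\mathbb E_k\big[e^{\lambda D_k+\eta Z_k}\mathbb I(D_k\le z/8)\big]\le\exp\Big(\frac{\lambda^2}2e^{3z\tau}v_k+e^{z^2/8}p_k(3\tau)\Big).$$
Now $ve^{3z\tau}\le1$ and $e^{z^2/8}\sum_kp_k(3\tau)=O(z^{5c}e^{-z^2/8})$. Iterating over $k$ and using $g\le\sum_kD_k$ proves (12).

*Step 3: the event $\mathcal E$.* For $\lambda\ge u$, the bound $g\le u$ gives
$$\lambda g-\lambda^2/2\le ug-u^2/2-(\lambda-u)^2/2.$$
Hence
$$R(g)\le\int_a^ue^{\lambda g-\lambda^2/2}\,d\lambda+2e^{ug-u^2/2}.$$
Using $Z^+\le e^{\mu Z}/\mu$ and (12), we obtain
$$\mathbb E\big[e^{ag-a^2/2}+R(g)Z^+;\mathcal E\big]\le(1+o(1))\Big(1+\frac{z^{1/8}+2}\mu\Big)=1+o(1).\tag{13}$$

*Step 4: the complement.* For large $z$, we have $e^{ag-a^2/2}\le e^{u^2/2}\le R(u)$ and $R(g)\le R(u)$. For each $k$,
$$Z^+\le\Big|\sum_{j<k}Z_j\Big|+\omega+\Big|\sum_{j>k}Z_j\Big|.$$
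The first sum depends only on $X_1,\dots,X_{k-1}$ and has second moment at most $1$. The last has conditional second moment at most $1$, given $X_1,\dots,X_k$. By (11),
$$\mathbb E[(1+Z^+)\mathbb I(D_k>z/8)]\le4p_k(z/8).$$
Summing over $k$ gives
$$\mathbb E\big[e^{ag-a^2/2}+R(g)Z^+;\mathcal E^c\big]=O(qR(u)).\tag{14}$$

Insert (10), (13) and (14) into Lemma A.2. Since $\delta,\kappa\to0$,
$$\mathbb P(F>z)\le(1+o(1))\big(\bar\Phi(z)+q\big)+O(q/z).$$
By (9), this proves the theorem. ∎

### A.8. Proof of Corollary 3.7

Theorem 3.6 gives the upper bound. For the lower bound, use the law constructed in Section A.4 with $h(s)=c\log s$.

We apply Theorem 1.9 of Nagaev (1979). It concerns i.i.d. centered variables with variance $\sigma_0^2$, a finite absolute moment of some order greater than $2$, and a right tail that is regularly varying of index $-c<-2$. It states that
$$\mathbb P(S_n>t)=(1+o(1))\Big(\bar\Phi\Big(\frac t{\sigma_0\sqrt n}\Big)+n\,\mathbb P(X_1>t)\Big)$$
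as $n\to\infty$ with $t\ge\sigma_0\sqrt n$. Our law meets these conditions, and $f=S_n$ is admissible in the definition of $W_n$. ∎

## B. Proofs of Section 4

*Proof of Theorem 4.1.* In (i), take $f=\|\sum_ix_i\|$. In (ii), take $f=\sup_g\sum_i(g(x_i)-\mathbb Eg(X_1))$. In both cases define $m_k$ by omitting the $k$-th summand. In (iii), define $m_k$ by replacing $x_k$ with $x_*$.

Each choice gives $|\Delta_k|\le H(x_k)$. Thus we may take $v_k=\sigma_0^2$ and $A_k=A$. Moreover,
$$\omega\le\frac c{c-1}A^{1/c}\le\frac c{c-1}\,tN(t)^{1/c},$$
so (2) holds for small $\Pi$. Theorem 3.6 applies. For (ii), symmetrization gives $\mathbb Ef(X)\le2n\mathcal R(\mathcal G)$, which completes the proof. ∎
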